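# A Short Analysis of Density Ratio Modeling in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortila, Foster, Jiang, Sekhari, and Xie (2024a) proved that online reinforcement learning is sample-efficient under coverability whenever the learner can model the optimal value function and the ratios between occupancy measures. We give a short, self-contained proof of both of their main guarantees, for the same algorithm (GLOW) with the same assumptions and parameters.

The proof uses one concentration bound, one scalar inequality, and the fact that a convex function on a cube is maximized at a vertex. It needs no burn-in phase and no elliptic potential lemma. A different choice of parameters also improves the sample complexity under the weaker realizability assumption from order $H^4C_{\mathsf{cov}}^2/\varepsilon^4$ to order $H^3C_{\mathsf{cov}}^2/\varepsilon^3$.

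## 1 Introduction

An online reinforcement learning (RL) algorithm must judge new policies using data gathered by old ones. Xie et al. (2023) showed that the total cost of this distribution shift is controlled by a structural parameter, *coverability*, provided that the value function class is Bellman complete. Amortila et al. (2024a) replaced completeness by the ability to model *density ratios*, a tool developed for offline RL (Liu et al., 2018; Xie and Jiang, 2020).

Their algorithm, GLOW, is easy to state, but its analysis has many stages. Four concentration estimates are combined into a constraint on the Bellman error. This constraint is moved to a second data distribution, and the error is split into clipped and unclipped parts. The resulting sum is then split again, into a burn-in phase and a phase governed by an elliptic potential lemma. This prompts the question:

<p align="center"><i>How much of this machinery do the guarantees for GLOW require?</i></p>

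**Our contributions.** We show that most of it can be removed.

- **A short proof.** We prove both main theorems of Amortila et al. (2024a), including the regret bound (Theorems 3.1 and 3.2). Every lemma we use is proved here. The misspecified versions follow from one more inequality.
- **Coverability through convexity.** The potential that measures distribution shift is convex in the occupancies. Its worst case is therefore a harmonic sum (Lemma B.2).
- **A faster rate.** When only ratios of pure policies are realizable, $\widetilde O(\varepsilon^{-3})$ trajectories suffice in place of $\widetilde O(\varepsilon^{-4})$ (Theorem 3.3).

**Paper organization.** Section 2 states the assumptions. Section 3 gives the algorithm, the results, and a comparison of the two proofs, and Section 4 discusses what remains open. Appendix A credits earlier work. Appendices B and C contain the complete proofs.

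### 1.1 Preliminaries

**Markov decision processes.** We work with an episodic MDP with countable state and action spaces $\mathcal X$ and $\mathcal A$, and horizon $H$. A policy $\pi$ generates a trajectory $(x_h,a_h,r_h)_{h\le H}$, where $x_1$ is drawn from a fixed distribution, $r_h\ge0$, and $\sum_h r_h\le 1$. Write $z_h=(x_h,a_h)$, and let
$$d_h^\pi(z)=\mathbb P^\pi[z_h=z],\qquad J(\pi)=\mathbb E^\pi\Big[\sum_{h=1}^H r_h\Big].$$
Let $Q^\star$ be the optimal state-action value function and $\pi^\star$ its greedy policy.

For $f=(f_h)_{h\le H}$ with values in $[0,1]$, let $\pi_f$ be the greedy policy. Put $V_h^f(x)=\max_a f_h(x,a)$ and $V^f_{H+1}=0$. The *observed* and *expected Bellman errors* are
$$\widehat\Delta_h f=f_h(z_h)-r_h-V^f_{h+1}(x_{h+1}),\qquad [\Delta_hf](z)=\mathbb E\big[\widehat\Delta_hf\mid z_h=z\big].$$
Both lie in $[-2,1]$, and the Bellman equation reads $\Delta_hQ^\star=0$.

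**Online RL.** The learner selects policies $\pi^{(1)},\dots,\pi^{(T)}$ in turn and collects $K$ trajectories with each, for a total of $N=TK$. It outputs $\widehat\pi\sim\mathsf{Unif}(\pi^{(1)},\dots,\pi^{(T)})$. We set
$$\mathbf{Reg}=\sum_{t=1}^T\big(J(\pi^\star)-J(\pi^{(t)})\big),\qquad \mathbf{Risk}=\mathbb E_{\widehat\pi}\big[J(\pi^\star)-J(\widehat\pi)\big]=\frac{\mathbf{Reg}}{T}.$$

## 2 Problem Setup: Realizability and Coverability

The learner holds finite classes $\mathcal F$ and $\mathcal W$ of functions on $\mathcal X\times\mathcal A\times[H]$, with values in $[0,1]$ and $[0,\infty]$ respectively. Let $\Pi=\{\pi_f:f\in\mathcal F\}$ and $\mathcal W_h=\{w_h:w\in\mathcal W\}$.

**Assumption 2.1** (Value function realizability). $Q^\star\in\mathcal F$.

**Density ratio modeling.** In density ratios we use the conventions $0/0=1$ and $y/0=\infty$ for $y>0$. The assumption on $\mathcal W$ has a weak form and a strong form.

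**Assumption 2.2** (Pure policies). For all $h\in[H]$ and $\pi,\pi'\in\Pi$, we have $d^\pi_h/d_h^{\pi'}\in\mathcal W_h$.

**Assumption 2.2′** (Mixtures). For all $h\in[H]$, $t\le T$, and $\pi,\pi^{(1)},\dots,\pi^{(t)}\in\Pi$,
$$\frac{d_h^\pi}{\frac1t\sum_{s\le t}d_h^{\pi^{(s)}}}\in\mathcal W_h.$$

**Coverability.** The difficulty of exploration is measured as follows.

**Definition 2.1** (Xie et al., 2023). The coverability coefficient is
$$C_{\mathsf{cov}}=\inf_{\mu_1,\dots,\mu_H}\ \max_{\pi\in\Pi,\,h\in[H]}\big\|d_h^\pi/\mu_h\big\|_\infty,$$
where each $\mu_h$ is a distribution on $\mathcal X\times\mathcal A$.

If $\max_\pi d_h^\pi\le C\mu_h$ pointwise, then $\sum_z\max_\pi d^\pi_h(z)\le C$. Taking the infimum gives the only property of coverability that we use:
$$1\le\sum_z\max_{\pi\in\Pi}d_h^\pi(z)\le C_{\mathsf{cov}}.\tag{1}$$

**Additional notation.** We write $\langle d,g\rangle=\sum_z d(z)g(z)$. Throughout, $\varepsilon,\delta\in(0,1)$ and $\ell=\log(|\mathcal F||\mathcal W|/\delta)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $H$, $T$, $C_{\mathsf{cov}}$, $\varepsilon^{-1}$, and $\ell$.

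## 3 Online RL with Density Ratios: A Direct Analysis

We recall GLOW (Section 3.1), state its guarantees (Section 3.2), and outline the proof (Section 3.3).

### 3.1 Algorithm and Key Ideas

> **Algorithm 1: GLOW** (Amortila et al., 2024a)
>
> **Input:** classes $\mathcal F,\mathcal W$; parameters $T,K\in\mathbb N$ and $\gamma\in(0,1]$. Set $L=\log(6|\mathcal F||\mathcal W|TH/\delta)$.
>
> For $t=1,\dots,T$, let $\mathcal D^{(t)}$ hold the $K(t-1)$ trajectories collected so far.
>
> 1. Let $\mathcal F^{(t)}$ consist of the $f\in\mathcal F$ such that, for all $h\in[H]$ and $w\in\mathcal W_h$, the clipped weight $\check w=\min\{w,\gamma t\}$ satisfies
> $$\widehat{\mathbb E}_{\mathcal D^{(t)}}\Big[\check w(z_h)\,\widehat\Delta_hf-\frac{8}{\gamma t}\check w(z_h)^2\Big]\le\frac{36\gamma tL}{K(t-1)}.$$
> 2. Choose $f^{(t)}\in\mathcal F^{(t)}$ to maximize $\widehat{\mathbb E}_{\mathcal D^{(t)}}[V_1^f(x_1)]$.
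> 3. Collect $K$ trajectories with $\pi^{(t)}=\pi_{f^{(t)}}$.
>
> **Output:** $\widehat\pi\sim\mathsf{Unif}(\pi^{(1)},\dots,\pi^{(T)})$.

Here $\widehat{\mathbb E}$ is the empirical average, and $\mathcal F^{(1)}=\mathcal F$. If $t=1$ or $\mathcal F^{(t)}$ is empty, $f^{(t)}\in\mathcal F$ is arbitrary.

**The test controls its own variance.** Multiplying the constraint by $K(t-1)/(\gamma t)$ turns it into
$$Z_h^{(t)}(f,w):=\sum_{\mathcal D^{(t)}}u(z_h)\big(\widehat\Delta_hf-8u(z_h)\big)\le36L,\qquad u:=\min\Big\{\frac{w}{\gamma t},1\Big\}.\tag{2}$$
This form also covers $t=1$. The square of each summand is at most $100u^2$, which the penalty $-8u^2$ can absorb in an exponential moment bound. We therefore apply concentration to the whole statistic at once.

**Optimism is one more test.** We add a layer $0$ whose Bellman error is the amount by which $f$ underestimates the optimal initial value. The optimistic choice $f^{(t)}$ passes (2) at this layer too, so the random initial state needs no separate estimate.

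**The potential is convex.** At a fixed state-action pair, distribution shift costs $\sum_t a_t^2/(a_1+\dots+a_t)$, where $a_t$ is the probability that $\pi^{(t)}$ visits the pair. By convexity, the worst case has each $a_t$ either zero or maximal. The sum is then harmonic.

### 3.2 Main Result: Guarantees for GLOW

The first two results are Theorems 3.1 and 3.2 of Amortila et al. (2024a).

**Theorem 3.1** (Strong realizability). *Let Assumptions 2.1 and 2.2′ hold. For any $T$, GLOW with $K=1$ and $\gamma=\sqrt{C_{\mathsf{cov}}/(T\ell)}$ satisfies, with probability at least $1-\delta$,*
$$\mathbf{Reg}=\widetilde O\big(H\sqrt{C_{\mathsf{cov}}T\ell}\big).$$
*In particular, $\mathbf{Risk}\le\varepsilon$ for $N=T=\widetilde\Theta(H^2C_{\mathsf{cov}}\ell/\varepsilon^2)$.*

Under the weak assumption, Amortila et al. run GLOW with the enlarged class
$$\overline{\mathcal W}=\Big\{\Big(\tfrac1t\textstyle\sum_{s\le t}w^{(s)}\Big)^{-1}\ :\ t\le T,\ \ w^{(1)},\dots,w^{(t)}\in\mathcal W\Big\},$$
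where $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.2** (Weak realizability). *Let Assumptions 2.1 and 2.2 hold. Run GLOW with the class $\overline{\mathcal W}$ and with $T=\widetilde\Theta(H^2C_{\mathsf{cov}}/\varepsilon^2)$, $K=\widetilde\Theta(T\ell)$, and $\gamma=\sqrt{C_{\mathsf{cov}}/T}$. Then $\mathbf{Risk}\le\varepsilon$ with probability at least $1-\delta$, and*
$$N=\widetilde O\big(H^4C_{\mathsf{cov}}^2\,\ell/\varepsilon^4\big).$$

The bound on $\log|\overline{\mathcal W}|$ grows with $T$ but not with $K$, so it pays to use few iterations. Taking $\gamma=1$ makes this possible.

**Theorem 3.3** (Weak realizability, faster rate). *Let Assumptions 2.1 and 2.2 hold. Run GLOW with the class $\overline{\mathcal W}$ and with $T=\widetilde\Theta(HC_{\mathsf{cov}}/\varepsilon)$, $K=\widetilde\Theta(H^2C_{\mathsf{cov}}\ell/\varepsilon^2)$, and $\gamma=1$. Then $\mathbf{Risk}\le\varepsilon$ with probability at least $1-\delta$, and*
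$$N=\widetilde O\big(H^3C_{\mathsf{cov}}^2\,\ell/\varepsilon^3\big).$$

**Remark 3.1.** The gain in Theorem 3.3 comes from the tuning. Amortila et al. do not state it, but it could also be derived from their Lemma E.4. With $\gamma=1$, the weight used in the proof is never clipped, so batching takes over the role of clipping.

### 3.3 Proof Sketch

Write
$$d_h^{(t)}=d_h^{\pi^{(t)}},\qquad S_h^{(t)}=\sum_{s\le t}d_h^{(s)},\qquad S_h^{(0)}=0.$$
The regret equals the sum of the on-policy errors $\langle d_h^{(t)},\Delta_hf^{(t)}\rangle$ over $t\le T$ and $0\le h\le H$. Let $u$ be the function in (2) for the weight $w=t\,d_h^{(t)}/S_h^{(t)}$. A scalar inequality, applied at each $z$, gives
$$\big\langle d_h^{(t)},\Delta_hf^{(t)}\big\rangle\le\gamma\underbrace{\big\langle S_h^{(t-1)},\,u\,\Delta_hf^{(t)}-13u^2\big\rangle}_{\text{population version of the test}}+\frac{14}{\gamma}\underbrace{\sum_z\frac{d_h^{(t)}(z)^2}{S_h^{(t)}(z)}}_{\text{potential}}.$$
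Concentration bounds the first braced quantity by $56L/K$. Convexity bounds the sum over $t$ of the second by $C_{\mathsf{cov}}(1+\log T)$. All three theorems follow by choosing parameters.

The weight and the potential are those of Amortila et al. (2024a). The table shows what changes, with lemma numbers from their arXiv version.

| Step | Original proof | This proof |
|---|---|---|
| Concentration | Four estimates (E.1) from three inequalities (D.1–D.3), recombined in E.2 | One estimate |
| Initial state | Its own estimate and error term | Treated as layer $0$ |
| Moving the constraint from $S^{(t-1)}$ to $S^{(t)}$ | Second half of E.2(b) | Not needed |
| Clipping | Two terms, bounded separately (E.4) | One scalar inequality |
| Potential | Burn-in and stable phases (E.3), plus an imported elliptic potential lemma (D.5) | Evaluation at a vertex |

## 4 Discussion

The guarantees for GLOW rest on one exponential moment bound and two deterministic inequalities. We close with two directions.

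**Optimal rates.** Amortila et al. (2024a) ask whether the rate $\varepsilon^{-2}$ is attainable under Assumption 2.2. Theorem 3.3 narrows this gap but does not close it. The remaining loss comes from the union bound over $\overline{\mathcal W}$.

**Other algorithms.** Lemmas B.2 and C.2 do not refer to GLOW. They may shorten other analyses that use coverability through a burn-in argument.

## References

- P. Amortila, D. J. Foster, N. Jiang, A. Sekhari, and T. Xie. Harnessing density ratios for online reinforcement learning. *ICLR*, 2024a. arXiv:2401.09681.
- P. Amortila, D. J. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024b. arXiv:2403.06571.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.
- S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
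- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- R. Huang and J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.
- Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.
- A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
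- T. Xie and N. Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

## Appendix A: Additional Related Work

**Density ratios.** The closest work is Amortila et al. (2024a), whose proof of Theorems 3.1 and 3.2 is the only earlier one we know. We take from it the algorithm, the class $\overline{\mathcal W}$, the choice of weight, and the plan of charging both variance and clipping to one potential. The Lipschitz estimates in Appendix C.5 are also theirs. The test used by GLOW descends from the offline algorithm of Xie and Jiang (2020).

**Coverability.** Xie et al. (2023) identified coverability with the largest of the sums in (1), and introduced the burn-in and elliptic potential argument that Lemma B.2 replaces. Lemma C.2 is related to the change of measure with regularized ratios in Amortila et al. (2024b). Other later results work in different settings. Mhammedi et al. (2024) dispense with density ratios but use a local simulator. Huang and Cheng (2026) replace the elliptic potential by a volume argument for model-based low-rank MDPs.

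**Proof techniques.** The telescoping behind (3) is that of Jiang et al. (2017, Lemma 1), and a dummy initial layer is a common convention. Lemma B.1 is a standard form of Freedman's (1975) inequality, proved as in Beygelzimer et al. (2011). Absorbing fluctuations into a negative quadratic term is the principle behind offset complexities (Rakhlin and Sridharan, 2014; Liang et al., 2015). Convexity of $a^2/b$ is classical (Boyd and Vandenberghe, 2004), although we have not seen it used to bound the coverability potential.

## Appendix B: Technical Tools

**Lemma B.1** (Freedman-type inequality). *Let $\lambda,L>0$, and let $Y_1,\dots,Y_n$ be adapted to a filtration, with $\lambda|Y_i|\le1$. Write $\mathbb E_{i-1}$ for expectation given the past. With probability at least $1-2e^{-L}$,*
$$\Big|\sum_i\big(Y_i-\mathbb E_{i-1}Y_i\big)\Big|\le\lambda\sum_i\mathbb E_{i-1}Y_i^2+\frac L\lambda.$$

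**Proof.** Let $\theta=\pm\lambda$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_{i-1}e^{\theta Y_i}\le\exp(\theta\,\mathbb E_{i-1}Y_i+\lambda^2\,\mathbb E_{i-1}Y_i^2)$. Hence
$$\exp\Big(\theta\sum_i(Y_i-\mathbb E_{i-1}Y_i)-\lambda^2\sum_i\mathbb E_{i-1}Y_i^2\Big)$$
has expectation at most $1$. Apply Markov's inequality for each sign. ∎

**Lemma B.2** (Potential bound). *For $a\in[0,m]^T$, with terms of zero denominator read as $0$,*
$$\sum_{t=1}^T\frac{a_t^2}{a_1+\dots+a_t}\le m(1+\log T).$$

**Proof.** The $t$-th term equals $\sup_{v\in\mathbb R}\{2va_t-v^2(a_1+\dots+a_t)\}$, a supremum of linear functions of $a$. So the sum is convex, and is maximized at a vertex of the cube. At a vertex with $k$ coordinates equal to $m$, its value is $m\sum_{j\le k}1/j\le m(1+\log T)$. ∎

## Appendix C: Proofs from Section 3

We prove two supporting lemmas (C.1), combine them into a regret bound for arbitrary parameters (C.2), and specialize that bound (C.3 and C.4). Misspecification is treated last (C.5).

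### C.1 Supporting Technical Results

Give every trajectory a layer $0$ consisting of a single dummy pair $z_0$, so that $d_0^\pi(z_0)=1$ for all $\pi$. Set
$$\mathcal W_0=\{1\},\qquad\widehat\Delta_0f=V_1^{Q^\star}(x_1)-V_1^f(x_1)\in[-1,1],\qquad\Delta_0f=\mathbb E\big[\widehat\Delta_0f\big].$$
This layer appears only in the analysis. Both (1) and Assumption 2.2′ hold trivially for $h=0$, and we define $Z_0^{(t)}$ by (2).

Along a trajectory of $\pi_f$ we have $f_h(z_h)=V_h^f(x_h)$, so $\sum_{h=0}^H\widehat\Delta_hf$ telescopes to $V_1^{Q^\star}(x_1)-\sum_{h=1}^Hr_h$. Taking expectations,
$$J(\pi^\star)-J(\pi_f)=\sum_{h=0}^H\big\langle d_h^{\pi_f},\Delta_hf\big\rangle.\tag{3}$$

**Lemma C.1** (What the test certifies). *Let Assumption 2.1 hold. With probability at least $1-\delta$, for all $t\le T$, $0\le h\le H$, and $w\in\mathcal W_h$, the function $u=\min\{w/(\gamma t),1\}$ satisfies*
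$$\big\langle S_h^{(t-1)},\,u\,\Delta_hf^{(t)}-13u^2\big\rangle\le\frac{56L}{K}.$$

**Proof.** Fix $(t,h,f,w)$. Let $Y_i$ be the summand in (2) from the $i$-th trajectory, so that $|Y_i|\le10u(z_h)\le10$. Each policy is chosen before its trajectories are drawn, so
$$\sum_i\mathbb E_{i-1}Y_i=K\big\langle S_h^{(t-1)},u\,\Delta_hf-8u^2\big\rangle,\qquad\sum_i\mathbb E_{i-1}Y_i^2\le100K\big\langle S_h^{(t-1)},u^2\big\rangle.$$
Apply Lemma B.1 with $\lambda=1/20$, and take a union bound over the at most $2TH|\mathcal F||\mathcal W|$ tuples. With probability at least $1-\delta$, every tuple satisfies
$$K\big\langle S_h^{(t-1)},u\,\Delta_hf-13u^2\big\rangle-20L\ \le\ Z_h^{(t)}(f,w)\ \le\ K\big\langle S_h^{(t-1)},u\,\Delta_hf-3u^2\big\rangle+20L.\tag{4}$$

For $h\ge1$ we have $\Delta_hQ^\star=0$, so the upper bound in (4) shows that $Q^\star\in\mathcal F^{(t)}$. It follows that $Z_h^{(t)}(f^{(t)},w)\le36L$ at every layer:

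- For $h\ge1$, this is the statement $f^{(t)}\in\mathcal F^{(t)}$.
- For $h=0$, optimism gives $\sum_{\mathcal D^{(t)}}\widehat\Delta_0f^{(t)}\le0$. Since $u$ is a positive constant at this layer, $Z_0^{(t)}(f^{(t)},w)\le0$.

The lower bound in (4), with $f=f^{(t)}$, now gives the claim. ∎

**Lemma C.2** (Scalar change of measure). *Let $s,d,c\ge0$ with $s+d>0$, let $\gamma\in(0,1]$, and let $\Delta\le1$. For $u=\min\{\frac{d}{\gamma(s+d)},1\}$,*
$$d\,\Delta\le\gamma s\,(u\Delta-cu^2)+\frac{1+c}{\gamma}\cdot\frac{d^2}{s+d}.$$

**Proof.** Put $p=d/(s+d)$ and $v=\gamma u=\min\{p,\gamma\}$. The claim is
$$(d-sv)\Delta+\frac c\gamma\,sv^2\le\frac{1+c}{\gamma}\,dp.$$
Since $sv\le sp\le d$, we have $d-sv\ge0$ and $sv^2\le dp$. It remains to check that $d-sv\le dp/\gamma$. If $p\le\gamma$, then $d-sv=dp\le dp/\gamma$. If $p>\gamma$, then $d-sv\le d\le dp/\gamma$. ∎

### C.2 Main Technical Result: Regret for Arbitrary Parameters

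**Proposition C.1.** *Let Assumptions 2.1 and 2.2′ hold. For any $T,K\in\mathbb N$ and $\gamma\in(0,1]$, with probability at least $1-\delta$,*
$$\mathbf{Reg}\le(H+1)\Big(\frac{14\,C_{\mathsf{cov}}(1+\log T)}{\gamma}+\frac{56\,\gamma TL}{K}\Big).\tag{5}$$

**Proof.** Work on the event of Lemma C.1, and fix $t\le T$ and $0\le h\le H$. The weight $w=t\,d_h^{(t)}/S_h^{(t)}$ belongs to $\mathcal W_h$, and it gives $u=\min\{d_h^{(t)}/(\gamma S_h^{(t)}),1\}$.

At each $z$ with $S_h^{(t)}(z)>0$, apply Lemma C.2 with $s=S_h^{(t-1)}(z)$, $d=d_h^{(t)}(z)$, $\Delta=[\Delta_hf^{(t)}](z)$, and $c=13$. The other pairs carry no mass. Summing over $z$ and using Lemma C.1,
$$\big\langle d_h^{(t)},\Delta_hf^{(t)}\big\rangle\le\frac{56\gamma L}{K}+\frac{14}{\gamma}\sum_z\frac{d_h^{(t)}(z)^2}{S_h^{(t)}(z)}.\tag{6}$$
By Lemma B.2 at each $z$, followed by (1),
$$\sum_z\sum_{t=1}^T\frac{d_h^{(t)}(z)^2}{S_h^{(t)}(z)}\le(1+\log T)\sum_z\max_{\pi\in\Pi}d_h^\pi(z)\le(1+\log T)\,C_{\mathsf{cov}}.$$
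Now sum (6) over $t$ and $h$, and use (3). ∎

What remains is substitution. If $|\mathcal F|=1$, every iterate is optimal, so we may assume $\ell\ge\log2$.

### C.3 Proof of Theorem 3.1

If the stated $\gamma$ exceeds $1$, then $T<C_{\mathsf{cov}}/\ell$, and any policies satisfy $\mathbf{Reg}\le T=O(\sqrt{C_{\mathsf{cov}}T\ell})$. Otherwise, (5) with $K=1$ and $L=\ell+\log(6TH)$ gives
$$\mathbf{Reg}=O\big(H\sqrt{C_{\mathsf{cov}}T\ell}\,\log(6TH)\big).$$
Dividing by $T$ gives $\mathbf{Risk}\le\varepsilon$ for $T=\widetilde\Theta(H^2C_{\mathsf{cov}}\ell/\varepsilon^2)$. ∎

### C.4 Proofs of Theorems 3.2 and 3.3

Under Assumption 2.2, the class $\overline{\mathcal W}$ satisfies Assumption 2.2′, because
$$\frac{d_h^\pi}{\frac1t\sum_{s\le t}d_h^{\pi^{(s)}}}=\Big(\frac1t\sum_{s\le t}\frac{d_h^{\pi^{(s)}}}{d_h^\pi}\Big)^{-1}.$$
This identity also holds where $d_h^\pi(z)=0$. There, both sides equal $0$ if some $d_h^{\pi^{(s)}}(z)$ is positive, and both equal $1$ otherwise.

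Since $|\overline{\mathcal W}|\le T|\mathcal W|^T$, the bound (5) holds with $L$ replaced by $\overline L=T\ell+\log(6T^2H)$. Choosing $K=\lceil\gamma^2T\overline L/C_{\mathsf{cov}}\rceil$ gives
$$\mathbf{Risk}\le(H+1)(70+14\log T)\,\frac{C_{\mathsf{cov}}}{\gamma T}.$$
It therefore suffices to have $\gamma T=\widetilde\Theta(HC_{\mathsf{cov}}/\varepsilon)$.

- For Theorem 3.2, take $T=\widetilde\Theta(H^2C_{\mathsf{cov}}/\varepsilon^2)$ and $\gamma=\sqrt{C_{\mathsf{cov}}/T}\le1$. Then $K=\lceil\overline L\rceil=\widetilde\Theta(T\ell)$ and $TK=\widetilde O(H^4C_{\mathsf{cov}}^2\ell/\varepsilon^4)$.
- For Theorem 3.3, take $T=\widetilde\Theta(HC_{\mathsf{cov}}/\varepsilon)$ and $\gamma=1$. Then $K=\widetilde\Theta(H^2C_{\mathsf{cov}}\ell/\varepsilon^2)$ and $TK=\widetilde O(H^3C_{\mathsf{cov}}^2\ell/\varepsilon^3)$. ∎

### C.5 Extension to Misspecified Weights

This subsection is not needed for the results above. It recovers the extensions that Amortila et al. (2024a) state as Theorems 3.1′ and 3.2′. Write $\|g\|_h=\max_{\pi\in\Pi}\langle d_h^\pi,|g|\rangle$, with $|\infty-\infty|=0$.

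**Proposition C.2.** *Let Assumption 2.1 hold. Suppose that for every $h$, $t$, and ratio $w_\star$ appearing in Assumption 2.2′, some $w\in\mathcal W_h$ satisfies*
$$\big\|\min\{w,\gamma t\}-\min\{w_\star,\gamma t\}\big\|_h\le\xi.$$
*Then, with probability at least $1-\delta$, (5) holds with $14$ replaced by $105$ and with the additional term $17HT\xi$.*

**Proof.** Take $w_\star=t\,d_h^{(t)}/S_h^{(t)}$ and its approximation $w$. Let $u_\star$ and $u$ be the corresponding $[0,1]$-valued functions in (2). They coincide when $h=0$. From $u^2\le8u_\star^2+\frac87(u-u_\star)^2$ we obtain, for $|\Delta|\le2$,
$$u_\star\Delta-104u_\star^2\le u\Delta-13u^2+17|u-u_\star|.$$
Moreover, $\gamma\langle S_h^{(t-1)},|u-u_\star|\rangle\le\frac{t-1}{t}\xi\le\xi$.

Apply Lemma C.2 to $u_\star$ with $c=104$, then the display above, then Lemma C.1 to $u$. This gives (6) with $105$ in place of $14$, plus $17\xi$ when $h\ge1$. Sum as before. ∎

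**Mixtures.** Suppose Assumption 2.2′ holds up to error $\varepsilon_{\mathrm{apx}}$ in $\|\cdot\|_h$. Clipping is $1$-Lipschitz, so we may take $\xi=\varepsilon_{\mathrm{apx}}$. The regret bound in Theorem 3.1 gains the term $17HT\varepsilon_{\mathrm{apx}}$, and the sample complexity bound persists when $\varepsilon_{\mathrm{apx}}\le\varepsilon/(18H)$.

**Pure policies.** Suppose Assumption 2.2 holds up to error $\varepsilon_{\mathrm{apx}}$ in $\|\cdot\|_h$. The map $y\mapsto\min\{1/y,\gamma t\}$ is $(\gamma t)^2$-Lipschitz. By the identity in Appendix C.4 and the triangle inequality, $\overline{\mathcal W}$ admits $\xi=(\gamma T)^2\varepsilon_{\mathrm{apx}}$. Theorems 3.2 and 3.3 therefore persist when
$$\varepsilon_{\mathrm{apx}}\le\frac{\varepsilon}{34H(\gamma T)^2}=\widetilde\Theta\Big(\frac{\varepsilon^3}{H^3C_{\mathsf{cov}}^2}\Big).$$
This includes the original tolerance, which is of order $\varepsilon^5/(H^5C_{\mathsf{cov}}^3)$ up to logarithmic factors.
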